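# Power Prediction in Large Scale Multiple Testing: A Short Proof of the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ independent normal z-scores with unit variance, we wish to predict the fraction that will exceed a threshold $t>0$ in absolute value once the sample size is multiplied by $a$. Sarkar (2010) proposed a Fourier estimator of this fraction. His main theorem bounds its mean squared error by a constant times $n^{-1/a}/\log^2 n$.

We give a short, non-asymptotic proof for every $a>1$, with explicit constants and no restriction on the means. The theorem was also stated for $a=1$. We show that it is false there, and that the worst-case error has order $1/n$. Finally, for fixed $a>1$ and $t>0$, we show that the estimator is minimax up to a constant factor over the Gaussian mixture model with unrestricted proportion and density of signals.

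# 1 Introduction

When thousands of hypotheses are tested and the signals are weak, a first experiment may detect very little. Before paying for a larger one, the experimenter would like to know how many rejections it will produce.

## 1.1 Main problem in detail

Multiplying the sample size by $a$ turns a z-score with law $N(\mu_j,1)$ into one with law $N(\sqrt a\mu_j,1)$. The *positive rate* $PR$ is the expected fraction of the new scores that exceed $t$ in absolute value. It has to be estimated from the current scores.

The thesis of Sarkar (2010), cited below as [S], constructs an estimator $\widehat{PR}$. Its main result, [S, Theorem 4.1.1], states that for fixed $a\ge1$ and $t>0$ and all large $n$,

$$
MSE(\widehat{PR})\le \frac{C(a,t)\,a^2}{\log^2 n}\,n^{-1/a}. \tag{1.1}
$$

The bound is asserted over a class $\mathcal G_1$ that restricts neither the proportion of signals nor their density.

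## 1.2 Summary of results

1. We prove (1.1) for the same estimator, for every $a>1$ and $t>0$, and for independent means with arbitrary laws (Theorem 4.1). The proof is Section A.1. It consists of a risk bound at one frequency, Minkowski's inequality and one exponential integral.

2. At $a=1$, where the sample is not enlarged, (1.1) is false. Proposition 4.2 gives the correct asymptotics. Thus Theorem 4.1 covers every case in which the original statement is true.

3. For fixed $a>1$ and $t>0$, the bound of Theorem 4.1 is the exact order of the minimax risk over $\mathcal G_1$ (Theorem 4.3). This closes the logarithmic gap left in [S]. It is not needed for the proof of (1.1).

Section 2 reviews earlier work, Section 3 defines the estimator and Section 4 states the results. The proofs are in the appendix and use no result from [S].

# 2 Review

## 2.1 Estimation

Efron (2007) discussed projecting power to a larger experiment. The construction in [S] adapts the Fourier method of Jin (2008) for the proportion of nonzero means. Faridani (2024) estimates the power gained from larger samples by a Hermite expansion, and obtains a polynomial rate.

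The proof of (1.1) in [S] treats bias and variance separately. It rescales each of the two integrals around the frequency $\sqrt{\log n}$ and applies dominated convergence to each. As printed, it bounds a sine by $1$ over the whole range, which makes the integrals in [S, (A.1.2) and (A.1.6)] diverge at frequency zero. A further splitting is needed to complete that argument.

The closest general result is Proposition 2.1 of Butucea and Comte (2009). It bounds the bias and standard deviation of a sharp frequency cutoff by weighted $L^1$ norms. For the cutoff $\sqrt{\log n}$, those bounds lead to the integral in (A.2) below. They, and later Pensky (2017), derive rates over smoothness classes of mixing densities.

The shrinkage identity (A.1) is the classical one for a Wiener filter, and the same quadratic is minimized in [S, Lemma 4.1.2]. Our simplification has two parts. We apply this identity *before* integrating, so that only one integral appears. We then bound that integral by a pointwise inequality valid at all frequencies, so that no splitting or passage to a limit is needed.

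## 2.2 Lower bounds

We use the two-point method in the form of Brown and Low (1996). Polyanskiy and Wu (2021) explain why it is tight for linear functionals. Perturbations of a Gaussian mixing density appear in Kim (2014), and a Gaussian modulated by a sinusoid is used by Kim and Sen (2026, Appendix H.5). We use the latter device, with variance and frequency tuned to the positive rate.

# 3 Methodology

## 3.1 Gaussian model and positive rate

We observe

$$
X_j=\mu_j+Z_j,\qquad 1\le j\le n, \tag{3.1}
$$

where $\mu_1,\dots,\mu_n,Z_1,\dots,Z_n$ are independent and $Z_j\sim N(0,1)$. Each $\mu_j$ may have any law, including a point mass. This contains both versions of $\mathcal G_1$ in [S]:

- a fixed set of $n\epsilon$ means is drawn from a density $g$, and the others vanish;
- the means are i.i.d. with law $(1-\epsilon)\delta_0+\epsilon g$.

Throughout, $n\ge2$, $\phi_w$ is the $N(0,w)$ density, and

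$$
s=t/\sqrt a,\qquad \tau=\sqrt{\log n}.
$$

The positive rate is

$$
PR=1-\frac1n\sum_{j=1}^nE\,\Psi(\mu_j),\qquad 
\Psi(u)=P(|\sqrt a\,u+Z_1|\le t)=(\mathbf 1_{[-s,s]}*\phi_{1/a})(u).
$$

## 3.2 The Fourier estimator

The Fourier transform of $\Psi$ is $2\xi^{-1}\sin(s\xi)e^{-\xi^2/(2a)}$, which is integrable. Put

$$
k(\xi)=\frac2\pi\,\frac{\sin s\xi}{\xi}\,e^{-\xi^2/(2a)},\qquad 
m(\xi)=\frac1n\sum_{j=1}^nE\cos(\xi\mu_j).
$$

Fourier inversion and Fubini's theorem give

$$
PR=1-\int_0^\infty k(\xi)\,m(\xi)\,d\xi. \tag{3.2}
$$

The estimator of [S, (4.0.1) and (4.1.4)] is

$$
\widehat{PR}=1-\int_0^\infty k(\xi)\,\frac{\widehat m(\xi)}{1+v(\xi)}\,d\xi, \tag{3.3}
$$

where

$$
\widehat m(\xi)=\frac{e^{\xi^2/2}}{n}\sum_{j=1}^n\cos(\xi X_j),\qquad 
v(\xi)=\frac{e^{\xi^2}}{n}=e^{\xi^2-\tau^2}.
$$

The integral converges absolutely. We write $MSE(\widehat{PR})=E(\widehat{PR}-PR)^2$.

# 4 Main Results

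## 4.1 Estimating the positive rate

**Theorem 4.1.** *Let $a>1$ and $t>0$, and put $b=2a/\min(1,a-1)$. In model (3.1), for every $n\ge2$,*

$$
\sqrt{MSE(\widehat{PR})}\le\frac{4b}{\pi}\,\frac{n^{-1/(2a)}}{\log n}\left(|\sin s\tau|+\frac{2bs}{\tau}\right). \tag{4.1}
$$

*In particular, once $\tau\ge2bs$, inequality (1.1) holds with $C=26/\min(1,a-1)^2$.*

The proof is in Section A.1.

Since (4.1) holds for all $n$ and $t$, it also applies to growing thresholds. Fix $a>1$ and $0<q_1<q_2$. For $t\le q_2\tau$, the bracket in (4.1) is at most $1+2bq_2/\sqrt a$. The integral of the MSE over $q_1\tau\le t\le q_2\tau$ is therefore $O(n^{-1/a}/\log^{3/2}n)$. For $a>1$, this improves [S, Theorem 4.1.2] by a factor $\sqrt{\log n}$.

The next result treats the endpoint $a=1$.

**Proposition 4.2.** *Let $a=1$, fix $t>0$, and put $p_j=P(|X_j|>t)$. As $n\to\infty$, uniformly over model (3.1),*

$$
n\cdot MSE(\widehat{PR})=\frac1n\sum_{j=1}^np_j(1-p_j)+o(1).
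$$

The proof is in Section A.2. For any fixed i.i.d. model, the right side has a positive limit, whereas (1.1) would force it to tend to zero. So (1.1) fails at $a=1$.

## 4.2 Lower bound for the minimax rate

As in [S, Section 4.2], let the means be i.i.d. with law $(1-\epsilon)\delta_0+\epsilon g$, and define

$$
\mathcal R(\mathcal G_1)=\inf_T\,\sup_{\epsilon,g}\,E(T-PR)^2.
$$

The infimum is over all estimators, and the supremum is over $0<\epsilon<1$ and all densities $g$.

**Theorem 4.3.** *Fix $a>1$ and $t>0$. For all large $n$, up to constant factors depending only on $a$ and $t$,*

$$
\mathcal R(\mathcal G_1)\asymp\frac{n^{-1/a}}{\log^2n}\left(\sin^2\!\Big(t\sqrt{\tfrac{\log n}{a}}\Big)+\frac1{\log n}\right).
$$

*The estimator $\widehat{PR}$ attains this order.*

The proof is in Section A.3.

Along the integers nearest to $\exp\{(\ell+\frac12)^2\pi^2/s^2\}$, $\ell=1,2,\dots$, the risk has order $n^{-1/a}/\log^2n$. Hence no estimator can improve the power of the logarithm in (1.1). Along the integers nearest to $\exp\{\ell^2\pi^2/s^2\}$, the risk drops to order $n^{-1/a}/\log^3n$.

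The lower bound in [S, Theorem 4.2.1] has order $n^{-1/a}/(\log n)^{3+(\alpha-1)(1-1/a)}$. The parameter $\alpha$ is not specified in that statement and equals $2$ in its proof. Theorem 4.3 shows that this lower bound holds for all large $n$ exactly when $\alpha\ge1$.

# 5 Conclusion

For $a>1$, the risk is governed by a window of frequencies of width about $1/\tau$ around $\tau$, on which $|k|$ is at most of order $n^{-1/(2a)}/\tau$. Multiplying width by height and squaring gives the rate in (1.1). The factor $\sin s\tau$ in $k(\tau)$ explains why the minimax risk oscillates. We have not considered the sparse class $\mathcal G_2$ of [S], for which a different estimator is used.

# Appendix A: Proofs

## A.1 Proof of Theorem 4.1

Since $E\cos(\xi X_j)=e^{-\xi^2/2}E\cos(\xi\mu_j)$, the statistic $\widehat m(\xi)$ is unbiased for $m(\xi)$. By independence its variance is at most $v(\xi)$. Also $|m|\le1$. So at each frequency,

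$$
E\left(\frac{\widehat m}{1+v}-m\right)^2
=\frac{\operatorname{Var}\widehat m+v^2m^2}{(1+v)^2}
\le\frac{v}{1+v}\le\min(1,v). \tag{A.1}
$$

Subtract (3.2) from (3.3) and apply Minkowski's integral inequality:

$$
\sqrt{MSE(\widehat{PR})}\le\frac2\pi\int_0^\infty\frac{|\sin s\xi|}{\xi}\cdot e^{-\xi^2/(2a)}\min(1,\sqrt v)\,d\xi. \tag{A.2}
$$

We bound the two factors of the integrand for all $\xi>0$. The sine is 1-Lipschitz, so

$$
\tau\,\frac{|\sin s\xi|}{\xi}\le|\sin s\xi|+|\tau-\xi|\,\frac{|\sin s\xi|}{\xi}\le|\sin s\tau|+2s|\xi-\tau|.
$$

Next, $e^{\xi^2}=nv$ and $|\log v|=|\xi^2-\tau^2|\ge\tau|\xi-\tau|$. By the definition of $b$,

$$
e^{-\xi^2/(2a)}\min(1,\sqrt v)=n^{-1/(2a)}\min\big(v^{-1/(2a)},\,v^{(a-1)/(2a)}\big)\le n^{-1/(2a)}e^{-\tau|\xi-\tau|/b}.
$$

With $y=\xi-\tau$, the right side of (A.2) is therefore at most

$$
\frac{2n^{-1/(2a)}}{\pi\tau}\int_{-\infty}^\infty\big(|\sin s\tau|+2s|y|\big)e^{-\tau|y|/b}\,dy
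=\frac{4b}{\pi}\,\frac{n^{-1/(2a)}}{\tau^2}\left(|\sin s\tau|+\frac{2bs}{\tau}\right).
$$

This is (4.1). If $\tau\ge2bs$, the bracket is at most $2$. Squaring and using $256/\pi^2<26$ gives the last claim. $\square$

## A.2 Proof of Proposition 4.2

Let $I=\mathbf 1_{[-t,t]}$ and $\overline{PR}=1-\frac1n\sum_jI(X_j)$. For $a=1$, this statistic is unbiased for $PR$, with variance $n^{-2}\sum_jp_j(1-p_j)$. By the triangle inequality in $L^2$, it suffices to show that $D=\widehat{PR}-\overline{PR}$ satisfies $ED^2=o(1/n)$ uniformly.

By (3.3), $\widehat{PR}=1-\frac1n\sum_jf_n(X_j)$, where $f_n$ has Fourier transform $\widehat I/(1+v)$. Since $v\to0$ pointwise, Plancherel's theorem and dominated convergence give $\|f_n-I\|_{L^2(\mathbb R)}\to0$. Each $X_j$ has a density bounded by $1$, so

$$
\operatorname{Var}D\le\frac1n\|f_n-I\|_{L^2(\mathbb R)}^2=o(1/n).
$$

The mean of $D$ is the bias of $\widehat{PR}$. We have $|k|\le(2t/\pi)(nv)^{-1/2}$ and $\sqrt v/(1+v)\le e^{-|\log v|/2}\le e^{-\tau|\xi-\tau|/2}$. Hence

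$$
|ED|\le\int_0^\infty|k|\,\frac{v}{1+v}\,d\xi
\le\frac{2t}{\pi\sqrt n}\int_{-\infty}^\infty e^{-\tau|y|/2}\,dy
=\frac{8t}{\pi\tau\sqrt n}=o(n^{-1/2}).\qquad\square
$$

## A.3 Proof of Theorem 4.3

The upper bound is Theorem 4.1. For the lower bound, take $n$ large. All implied constants depend only on $a$ and $t$.

**Two models.** Let $\kappa$ be whichever of $\tau$ and $\tau+1/\tau$ makes $|\sin s\kappa|$ larger. The inequality $|\sin(x-y)|\le|\sin x|+|\sin y|$ gives $2|\sin s\kappa|\ge|\sin(s/\tau)|$. Therefore

$$
|\sin s\kappa|\gtrsim|\sin s\tau|+1/\tau. \tag{A.3}
$$

Put

$$
V=\tau^2,\qquad \rho_w=\frac{V}{V+w},\qquad \lambda=\frac{\kappa}{\rho_{1/a}},\qquad \eta=e^{-\lambda^2V/2}.
$$

For $w=1$ and $w=1/a$ we have $\rho_w=1+O(\tau^{-2})$. Since $\kappa^2=\tau^2+O(1)$ and $\lambda\ge\tau$, for both values of $w$,

$$
\lambda^2\rho_w=\log n+O(1),\qquad \eta\le e^{-(\log n)^2/2}. \tag{A.4}
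$$

We compare the two models with $\epsilon=1/2$ and signal densities

$$
g_0=\phi_V,\qquad g_1(u)=\phi_V(u)\Big[1+\tfrac12(\cos\lambda u-\eta)\Big].
$$

The function $g_1$ is nonnegative, and it integrates to $1$ because $\int\phi_V(u)\cos(\lambda u)\,du=\eta$.

If $U\sim N(0,V)$ is observed with independent $N(0,w)$ noise, then given the observation $x$ it has law $N(\rho_wx,\rho_ww)$. Taking the conditional mean of $\cos\lambda U$ gives

$$
\big((g_1-g_0)*\phi_w\big)(x)=\tfrac12\phi_{V+w}(x)\Big[e^{-\lambda^2\rho_ww/2}\cos(\lambda\rho_wx)-\eta\Big]. \tag{A.5}
$$

**The data are hard to distinguish.** In model $i$, an observation has density $h_i=\frac12\phi_1+\frac12g_i*\phi_1$. Note that $h_0\ge\frac12\phi_{V+1}$. So (A.4) and (A.5) with $w=1$ give $|h_1/h_0-1|\lesssim n^{-1/2}$ everywhere. The likelihood ratio $L=\prod_jh_1(X_j)/h_0(X_j)$ therefore satisfies

$$
E_0L^2=\Big(1+\int (h_1/h_0-1)^2h_0\Big)^n=O(1). \tag{A.6}
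$$

**The positive rates differ.** Since $\Psi=\mathbf 1_{[-s,s]}*\phi_{1/a}$, identity (A.5) with $w=1/a$ gives

$$
PR_0-PR_1=\frac14\int_{-s}^s\phi_W(x)\Big[e^{-\lambda^2\rho_{1/a}/(2a)}\cos\kappa x-\eta\Big]dx,\qquad W=V+1/a.
$$

On $[-s,s]$ we have $\phi_W\asymp\tau^{-1}$ and $\phi_W'=O(\tau^{-3})$. Integrating by parts,

$$
\int_{-s}^s\phi_W(x)\cos\kappa x\,dx=\frac{2\phi_W(s)}{\kappa}\sin s\kappa+O(\tau^{-4}).
$$

By (A.3), the first term is at least of order $\tau^{-3}$ in absolute value, so it dominates the remainder. By (A.4), the exponential factor has order $n^{-1/(2a)}$, and $\eta$ is smaller than any fixed power of $1/n$. Hence

$$
|PR_0-PR_1|\gtrsim\frac{n^{-1/(2a)}}{\tau^2}\Big(|\sin s\tau|+\frac1\tau\Big). \tag{A.7}
$$

**The two-point bound.** Suppose that an estimator $T$ has mean squared error at most $r$ in both models. By the Cauchy–Schwarz inequality,

$$
|PR_0-PR_1|\le|E_1(T-PR_1)|+\big|E_0[L\,(T-PR_0)]\big|\le\sqrt r\,\Big(1+\sqrt{E_0L^2}\Big).
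$$

Together with (A.6) and (A.7), this gives the lower bound. $\square$

# Bibliography

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24:2524–2535.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15:69–98.

Efron, B. (2007). Size, power and false discovery rates. *The Annals of Statistics*, 35:1351–1377.

Faridani, S. (2024). Testing for underpowered literatures. arXiv:2406.13122, revised 2026.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, 70:461–493.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*, 20:1802–1818.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

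Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *The Annals of Statistics*, 45:1516–1541.

Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sarkar, A. (2010). *Power Prediction in Large Scale Multiple Testing: A Fourier Approach*. Ph.D. thesis, Carnegie Mellon University.
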